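# Interpolation Is Exactly Minimax: Supervised Clustering with Corrupted Training Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study supervised clustering in the two-component Gaussian mixture model in dimension $p\ge n$, when the training noise is corrupted by an adversary who does not know the direction of the signal. We compute the risk of the minimum-norm interpolating classifier exactly, for every noise distribution. We then show that this classifier is exactly minimax among all classifiers, at every sample size, when the noise has unknown dependence across observations. It is also exactly minimax under corruptions of the covariance of rank up to $n-1$, and at rank $n$ nothing beats a coin flip. For intermediate ranks we find the asymptotic minimax risk with its sharp constant, and attain it with a tuning-free partial interpolator. This last result rests on a sharp bound for the reconstruction error of principal component analysis, which needs no eigengap and allows the rank to be proportional to $n$.

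## 1. Introduction

Minsker, Ndaoud and Shen [10] discovered that the minimum-norm interpolating classifier survives corruptions of the noise covariance that defeat both averaging and linear discriminant analysis. Their result holds for strong signals and up to constants in the error exponent. It leaves open why interpolation is robust, how much corruption can be tolerated, and whether a classifier designed for robustness could do better. This paper answers these questions.

### 1.1. Statement of the problem

Let $p\ge n\ge2$. We observe labels $\eta\in\{-1,1\}^n$ and vectors
$$Y_i=\eta_i\theta+E_i\in\mathbb R^p,\qquad i=1,\dots,n.$$
An adversary chooses the law of the noise matrix $E=(E_1,\dots,E_n)$. The new observation is clean: $Y_{n+1}=\eta_{n+1}\theta+W_{n+1}$, where the random sign $\eta_{n+1}$ and $W_{n+1}\sim N(0,I_p)$ are independent of each other and of everything else.

Some restriction on the alignment between signal and corruption is needed. Except in Theorem 5.1, we use the convention of the experiments in [10]: **$\theta$ is uniform on the sphere of radius $\Delta>0$ and independent of $E$.** The risk of a classifier is
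$$\mathcal R(\hat\eta)=\mathbb P\big(\hat\eta(Y_{n+1})\ne\eta_{n+1}\big).$$
The covariance corruption model is
$$E_1,\dots,E_n\ \text{ i.i.d. }N(0,\Sigma),\qquad \Sigma=I_p+O,\quad O\succeq0,\quad \operatorname{rank}O\le r.\tag{1}$$
Its minimax risk is $\mathcal R_r^*=\inf_{\hat\eta}\sup_O\mathcal R(\hat\eta)$, where the infimum is over all measurable classifiers.

In [10], $O$ is diagonal. Our upper bounds cover that case. Our lower bounds use the fact that the eigenvectors of $O$ are unknown.

### 1.2. Notation and Definitions

Put $X_i=\eta_iY_i$ and write $\bar X=\theta+\xi$ for their mean. Let $Z=(X_1,\dots,X_n)Q$, where the columns of $Q$ are an orthonormal basis of $\mathbf 1^\perp$. The $p\times(n-1)$ matrix $Z$ does not depend on $\theta$. Under (1), the vector $\sqrt n\,\xi$ and the columns of $Z$ are i.i.d. $N(0,\Sigma)$.

Let $P_j$ project onto the orthogonal complement of the $j$ leading left singular vectors of $Z$. Define the *partial interpolators*
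$$w_j=P_j\bar X,\qquad 0\le j\le n-1.$$
A vector $w$ defines the classifier $\operatorname{sign}\langle w,\cdot\rangle$. Its conditional error is $\Phi^c(\operatorname{mar}(w))$, where $\operatorname{mar}(w)=\langle w,\theta\rangle/\|w\|$ and $\Phi^c$ is the standard normal tail.

The vector $w_0$ gives the averaging classifier. The interpolation equations $\langle w,Y_i\rangle=\eta_i$ are equivalent to $\langle w,\bar X\rangle=1$ and $Z^\top w=0$. Hence $w_{n-1}$ gives the minimum-norm interpolating classifier $\hat\eta_{\rm OLS}$.

Let $t\in\mathbb R^d$ consist of the first $d$ coordinates of $\theta$, and set
$$\Psi_d(\sigma)=\mathbf E\,\Phi^c\!\left(\frac{\langle t,t+\sigma e_1\rangle}{\|t+\sigma e_1\|}\right),\qquad R_d(m)=\mathbf E\,\Psi_d\big(\chi_d/\sqrt m\big).$$
Thus $R_d(m)$ is the risk of averaging $m$ clean observations when only $d$ coordinates are available. The function $\Psi_d$ is nondecreasing, because the angle between $t$ and $t+\sigma e_1$ is nondecreasing in $\sigma$. For $r<n$ we write
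$$\mathsf S=\frac{\Delta^2}{\sqrt{\Delta^2+p/(n-r)}}.$$
Matrix norms are operator norms, and $\mathbb H$ is the open upper half-plane.

### 1.3. Related work

The clean isotropic problem was studied by Ndaoud [13]. Risk bounds for interpolation in anisotropic mixtures appear in [4, 10, 18, 20]. In regression, [17] characterizes when interpolation is asymptotically best among continuous spectral filters. With label noise, interpolation can be suboptimal [3]. The effect of a fixed number of outliers on the hard-margin SVM is studied in [12]. We know of no earlier result in which minimum-norm interpolation is exactly minimax among all classifiers.

The closest result is Theorem 5.1 of [10].

| | Minsker, Ndaoud and Shen [10] | Sections 3 and 4 |
|---|---|---|
| Rank | $r\le n/4$ | every $r$ |
| Signal strength | $\Delta^2\ge p/n$ | every $\Delta$ |
| Signal direction | in a cone away from the corruption | uniform |
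| Lower bound | the uncorrupted rate | includes the cost of corruption |
| Precision | constants in the exponent | exact for $r\ge n-1$; asymptotically exact for $r\le\rho n$, $\rho<1$ |

Several ingredients are known. The description of the interpolator as a projection appears in [1] and [18]. Its algebraic form is that of the covariance-adjusted estimator in growth curve models [7]. Removing a fixed number of spikes before classifying was studied in [2]. Least favourable configurations at infinity also occur in matrix denoising [5].

For principal component analysis (PCA), Reiss and Wahl [15] bound the excess reconstruction error up to constants. The limiting measures in our proof are those of [8, 16]. When eigenvalue clusters separate, their masses can be computed by residues, as in [9]. An adversary need not leave a gap, and Lemma 4 treats that case.

### 1.4. Contribution

- We show that the risk of interpolation depends on the training noise through a single scalar, whatever the noise distribution (Theorem 2.1).
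- We prove exact finite-sample minimaxity of interpolation under unknown dependence, and in model (1) at the largest rank for which learning is possible (Theorems 2.2 and 3.1).
- We determine the asymptotic minimax risk in model (1) for all $p\ge n$ and $r\le\rho n$, and attain it without knowing $r$ or $\Delta$ (Theorem 4.1). The main tool is a sharp PCA bound without an eigengap (Theorem 4.2).
- For $p\gg n$, we show that interpolation remains asymptotically minimax against non-Gaussian corruptions and, under a mild signal condition, against an adversary who knows $\theta$ (Section 5).

## 2. Minimax clustering: arbitrary training noise

Whenever $\eta^\top a=1$, the combination $\sum_ia_iY_i$ equals $\theta+Ea$. The smallest error of such a combination, chosen with hindsight, is
$$\sigma(E)=\min\{\|Ea\|:\ \eta^\top a=1\}.$$

**Theorem 2.1.** *If $E$ has rank $n$ almost surely, then*
$$\mathcal R(\hat\eta_{\rm OLS})=\mathbf E\,\Psi_{p-n+1}\big(\sigma(E)\big).$$

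No moment assumption is made, and the observations may be dependent. This explains the robustness of interpolation: it performs as if it knew the best weights for the realized noise, at the cost of $n-1$ of the $p$ coordinates. We next show that this cost is unavoidable.

For $m>0$, define two classes of noise laws.

- $\mathcal G_m$ contains the laws under which the rows of $E$ are i.i.d. $N(0,\Gamma)$, where $\Gamma\succ0$ is any $n\times n$ matrix with $\eta^\top\Gamma^{-1}\eta\ge m$.
- $\mathcal N_m$ contains all laws under which $E$ has rank $n$ and $\sigma(E)$ is stochastically at most $\chi_{p-n+1}/\sqrt m$.

The matrix $\Gamma$ can describe batch effects, serial dependence or unequal noise levels. The number $m$ is an effective sample size.

**Theorem 2.2.** *For all $p\ge n\ge2$ and $\Delta,m>0$, we have $\mathcal G_m\subset\mathcal N_m$ and*
$$\inf_{\hat\eta}\sup_{\mathcal G_m}\mathcal R(\hat\eta)=\inf_{\hat\eta}\sup_{\mathcal N_m}\mathcal R(\hat\eta)=\sup_{\mathcal N_m}\mathcal R(\hat\eta_{\rm OLS})=R_{p-n+1}(m).$$
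*Moreover:*

1. *If $m<n$, the minimax risk is unchanged when $\mathcal G_m$ is restricted to $\Gamma\succeq I_n$, that is, to corruptions added to clean noise.*
2. *Under a suitable sequence of priors on $\mathcal G_m$, every minimax classifier agrees with $\hat\eta_{\rm OLS}$ at $Y_{n+1}$ with probability tending to one.*
3. *Ridge regression with any fixed penalty $\lambda>0$ has worst-case risk at least $1/2$ over $\mathcal G_m$.*

One classifier is therefore minimax for every $m$ and $\Delta$ simultaneously.

## 3. Minimax clustering: corrupted covariance

Let $m_r/n$ have the $\mathrm{Beta}\big(\frac{n-r}2,\frac r2\big)$ distribution, with $m_0=n$. Its mean is $1-r/n$.

**Theorem 3.1.** *In model (1), for all $p\ge n\ge2$, $\Delta>0$ and $0\le r\le n-1$,*
$$\mathbf E R_{p-r}(m_r)\ \le\ \mathcal R_r^*\ \le\ \sup_O\mathcal R(\hat\eta_{\rm OLS})\ =\ \mathbf E R_{p-n+1}(m_r).$$
*In particular, interpolation is exactly minimax for $r=n-1$. For $r\ge n$, we have $\mathcal R_r^*=1/2$.*

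Each corrupted direction thus costs every classifier one coordinate and, on average, one observation. Interpolation has the highest possible breakdown rank. The hard-margin SVM, which often coincides with it on clean data, breaks down by about half that rank.

**Proposition 3.1.** *In model (1), for $1\le r\le n$ and every $\Delta$,*
$$\sup_O\mathcal R(\hat\eta_{\rm SVM})\ge\tfrac12\,\mathbb P\big(\mathrm{Bin}(n-1,\tfrac12)\le r-1\big).$$
*The right side tends to $1/2$ if $\liminf r/n>1/2$.*

## 4. Interpolation vs partial interpolation

We now show that the lower bound in Theorem 3.1 is asymptotically attained. Choose the number of removed directions by the generalized cross-validation criterion [6]:
$$\hat\jmath\in\operatorname*{arg\,min}_{0\le j\le\min(n-1,\,p-\sqrt n)}\frac{\|w_j\|}{p-j},\qquad \hat\eta_{\rm PI}=\operatorname{sign}\langle w_{\hat\jmath},\cdot\rangle.$$
This classifier needs one singular value decomposition and has no tuning parameter.

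**Theorem 4.1.** *Fix $\rho<1$. As $n\to\infty$, uniformly over $p\ge n$, $r\le\rho n$ and $\Delta>0$,*
$$\mathcal R_r^*=\Phi^c\big(\sqrt{1-r/p}\;\mathsf S\big)+o(1),\qquad \sup_O\mathcal R(\hat\eta_{\rm PI})=\mathcal R_r^*+o(1).$$
*Uniformly also in $O$,*
$$\operatorname{mar}(w_{\hat\jmath})\ge\sqrt{1-r/p}\;\mathsf S-o_P(1+\mathsf S).$$
*If in addition $p-n\to\infty$, then*
$$\sup_O\mathcal R(\hat\eta_{\rm OLS})=\Phi^c\big(\sqrt{1-n/p}\;\mathsf S\big)+o(1).$$

Full interpolation retains the fraction $(p-n)/(p-r)$ of the optimal squared margin. It is asymptotically minimax when $p/n\to\infty$, and strictly suboptimal when $p/n$ and $\Delta$ stay fixed. For example, take $p=2n$, $r=n/2$ and $\Delta^2=12$. The limiting minimax risk is about $0.47\%$, against about $1.7\%$ for full interpolation.

The difficulty lies in corruptions of moderate size, whose directions PCA recovers only in part. The next theorem shows that they are asymptotically no worse than infinitely large ones.

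**Theorem 4.2.** *Fix $\rho<1$ and $\gamma_0<\infty$. In model (1), uniformly over $n\le p\le\gamma_0n$, $r\le\rho n$ and $O$,*
$$\operatorname{Tr}(P_rO)\le\frac{r(p-r)}{n-r}+o_P(n),\qquad \|P_r\xi\|^2\le\frac{p-r}{n-r}+o_P(1).$$

The quantity $\operatorname{Tr}(P_rO)$ is the excess reconstruction error of rank-$r$ PCA. Its bound cannot be improved to leading order, since otherwise $w_r$ would beat the lower bound of Theorem 3.1.

The role of $p\ge n$ is already visible for one spike of size $a>\sqrt\gamma$, where $p/n\to\gamma$. By [14], its excess error tends to $\gamma(a+1)/(a+\gamma)$. This is at most its value at $a=\infty$ exactly when $\gamma\ge1$.

For $0<r<n-1$, we do not determine the exact finite-sample minimax risk.

## 5. Application to stronger adversaries

The corruption need not be Gaussian or identically distributed.

**Proposition 5.1.** *Let the labels be i.i.d. random signs. Let $E=W+L$, where $W$ is standard Gaussian, $\operatorname{rank}L\le r$, and $L,W,\eta,\theta$ are independent. If $n\to\infty$, $p/n\to\infty$ and $r\le\rho n$ with $\rho<1$ fixed, then*
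$$\mathcal R(\hat\eta_{\rm OLS})\le\Phi^c(\mathsf S)+o(1)=\mathcal R_r^*+o(1),$$
*uniformly over the law of $L$.*

This includes arbitrarily large additive errors in a majority of the observations.

Finally, let $\theta$ be deterministic and known to the adversary. Let $\mathcal C$ be the set of pairs $(\theta,O)$ in model (1) with $\operatorname{dist}(\theta,\operatorname{range}O)\ge\Delta$.

**Theorem 5.1.** *For $\rho,\varepsilon\in(0,1)$ there are $c,C>0$ such that, if $p\ge Cn$ and $r\le\rho n$, then*
$$\sup_{\mathcal C}\mathcal R(\hat\eta_{\rm OLS})\le\Phi^c\big((1-\varepsilon)\mathsf S\big)+Ce^{-cn}+Ce^{-cn^2\Delta^2/p}.$$
*If $n\to\infty$, $p/n\to\infty$ and $r\le\rho n$, then $\inf_{\hat\eta}\sup_{\mathcal C}\mathcal R(\hat\eta)\ge\Phi^c(\mathsf S)-o(1)$.*

For $p\gg n$, this supplies the sharp constant for the robustness theorem of [10]. It also weakens $\Delta^2\ge p/n$ to $\Delta^2\gg p/n^2$, and it leaves the corrupted component of $\theta$ unrestricted.

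## Appendix A: Proofs of minimax clustering

Throughout the appendices we use standard concentration bounds for the sphere, Gaussian quadratic forms and extreme Gaussian singular values [19]. We also use [11, Theorem 3.2.12]: if $A$ is a $k\times k$ Wishart matrix with $q\ge k$ degrees of freedom and scale $\Gamma$, and $v\ne0$ is fixed, then
$$\min_{v^\top a=1}a^\top Aa=\frac1{v^\top A^{-1}v}\ \sim\ \frac{\chi^2_{q-k+1}}{v^\top\Gamma^{-1}v}.\tag{2}$$

The lower bounds rest on the following lemma.

**Lemma 1.** *Let $0\le j<p$. Let $V$ be a random element, $G=G(V)$ a $p\times j$ matrix of rank $j$, and $P$ the projector onto $(\operatorname{range}G)^\perp$. Let $b\in\mathbb R^j$ have a continuous conditional density given $V$, and let $m(\cdot)$ be positive and continuous. Suppose the training data are $V$ and*
$$\bar X=\theta+MGb+g/\sqrt{m(b)},$$
*where $\theta$, $g\sim N(0,I_p)$ and $(V,b)$ are independent. As $M\to\infty$, every sequence of classifiers satisfies*
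$$\liminf\mathcal R\ge\mathbf E R_{p-j}(m(b)).$$
*If its risk converges to this value, it agrees with $\operatorname{sign}\langle P\bar X,Y_{n+1}\rangle$ with probability tending to one.*

*Proof.* Given $V$, observing $\bar X$ is equivalent to observing $\hat b=G^+\bar X/M$ and $x=P\bar X$, where $G^+$ is the pseudoinverse. Condition on $(V,\theta)$. Let $f$ be the density of $b$. For fixed $b$, let $\psi_b$ and $\varphi_b$ be the densities of the independent vectors $G^+(\theta+g/\sqrt{m(b)})$ and $P(\theta+g/\sqrt{m(b)})$. The density of $(\hat b,x)$ is
$$\int f(\hat b-u/M)\,\psi_{\hat b-u/M}(u)\,\varphi_{\hat b-u/M}(x)\,du.$$
By Fatou's lemma, its lower limit is at least the probability density $f(\hat b)\varphi_{\hat b}(x)$. Scheffé's argument gives convergence in total variation, and this persists after integrating over $(V,\theta)$. It therefore suffices to consider the limit experiment, in which we observe $V$, $b$ and $x=P(\theta+g/\sqrt m)$, with $m=m(b)$.

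In that experiment, given $Y_{n+1}=y$, the difference between the posterior probabilities of the two labels is a positive multiple of
$$\mathbf E_\theta\big[e^{-m\|P\theta\|^2/2}\,e^{m\langle x,\theta\rangle}\sinh\langle y,\theta\rangle\big].$$
Write $\theta=\theta_1x/\|x\|+\theta'$ with $\theta'\perp x$, and put $y_1=\langle y,x\rangle/\|x\|$. Both the prior and $\|P\theta\|$ are invariant under separate sign changes of $\theta_1$ and $\theta'$. The expectation thus equals
$$\mathbf E_\theta\big[e^{-m\|P\theta\|^2/2}\sinh(m\|x\|\theta_1)\sinh(y_1\theta_1)\cosh\langle y,\theta'\rangle\big],$$
which has the sign of $y_1$.

The Bayes rule is therefore $\operatorname{sign}\langle x,y\rangle$, with risk $\mathbf ER_{p-j}(m(b))$. The posterior probabilities are almost surely unequal, so vanishing excess risk forces vanishing probability of disagreement. ∎

### A.1. Proof of Theorem 2.1

The set $\{Ea:\eta^\top a=1\}$ equals $\xi+\operatorname{range}Z$. Hence $\|P_{n-1}\xi\|=\sigma(E)$.

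Condition on $E$. Rotate coordinates so that $P_{n-1}$ projects onto the first $p-n+1$ coordinates and $P_{n-1}\xi=\sigma(E)e_1$. The law of $\theta$ is unchanged, and $w_{n-1}=t+\sigma(E)e_1$. ∎

### A.2. Proof of Theorem 2.2

Applying (2) to $E^\top E$ gives $\mathcal G_m\subset\mathcal N_m$. Theorem 2.1 and the monotonicity of $\Psi_d$ give the upper bound.

For the lower bound, let $G$ be a standard Gaussian $p\times(n-1)$ matrix. Let $b$ have a continuous density supported in a ball around zero, and let $g\sim N(0,I_p)$, all independent. Define the noise by
$$Z=MG,\qquad\xi=Zb+g/\sqrt m.\tag{3}$$
Given $b$, the rows of $E$ are i.i.d. $N(0,\Gamma)$ for some $\Gamma\succ0$. The number $1/(\eta^\top\Gamma^{-1}\eta)$ is the smallest variance of a coordinate of $\xi+Za$ over $a\in\mathbb R^{n-1}$, which is $1/m$. Thus $b$ defines a prior on $\mathcal G_m$. Lemma 1 gives the lower bound and assertion 2.

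For assertion 1, let $(x_0,z)$ denote a row of $(\sqrt n\,\xi,Z)$. In these orthonormal coordinates, the quadratic form of $\Gamma^{-1}$ is
$$M^{-2}\|z\|^2+m\big(x_0/\sqrt n-b^\top z\big)^2.$$
Therefore $\|\Gamma^{-1}\|\le M^{-2}+m/n+m\|b\|^2$. If $m<n$, this is at most one when the ball is small and $M$ is large.

For assertion 3, the Sherman–Morrison formula shows that the ridge vector is a positive multiple of $(\lambda I_p+ZZ^\top/n)^{-1}\bar X$. In (3), take $b=M^{-2}e_1$ and let $M\to0$. The ridge direction converges to that of $Ge_1$, which is independent of $\theta$. Its risk tends to $1/2$. ∎

### A.3. Proof of Theorem 3.1

**The risk of interpolation.** In an eigenbasis of $\Sigma$, with eigenvalues $\lambda_j$,
$$\sigma(E)^2=\min_{\mathbf 1^\top a=1}\sum_{j=1}^p\lambda_j\langle z_j,a\rangle^2,$$
where the $z_j$ are i.i.d. $N(0,I_n)$ and $\lambda_j=1$ for $j>r$. This expression is nondecreasing in each $\lambda_j$. As $\lambda_1,\dots,\lambda_r\to\infty$, it increases to the minimum under the additional constraints $a\perp z_1,\dots,z_r$.

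These constraints define a uniformly random subspace of dimension $n-r$. The projection of $\mathbf 1$ onto it has squared norm distributed as $m_r$. By (2), with $q=p-r$ and $k=n-r$, the constrained minimum has the law of $\chi^2_{p-n+1}/m_r$, with numerator and denominator independent. Theorem 2.1 now gives the worst-case risk.

**The lower bound for $r<n$.** The case $r=0$ is Lemma 1 with $j=0$. For $r\ge1$, use the prior $O=M^2BB^\top$, where $B$ is standard Gaussian of size $p\times r$. Then
$$(\sqrt n\,\xi,Z)=MB(h,H)+(w,W),$$
where $(h,H)$ and $(w,W)$ are independent standard Gaussian matrices of sizes $r\times n$ and $p\times n$.

Reveal $H$ to the statistician. After a rotation of the columns of $Z$, we have $H=(H_1,0)$ with $H_1$ invertible, and $Z=(MBH_1+W_1,\,W_2)$. Put
$$G=BH_1+W_1/M,\qquad b=H_1^{-1}h.$$
The data are $V=(H,G,W_2)$ and
$$\bar X=\theta+\frac{MGb+w-W_1b}{\sqrt n}.$$

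Given $H$, the pair $(G,W_1)$ converges in total variation to the independent pair $(BH_1,W_1)$. After this replacement, $w-W_1b$ is $N(0,(1+\|b\|^2)I_p)$ given $(V,b)$. Lemma 1 applies with $m(b)=n/(1+\|b\|^2)$. By (2),
$$\|b\|^2=h^\top(HH^\top)^{-1}h\sim\chi_r^2/\chi^2_{n-r},$$
again with independent numerator and denominator. Hence $m(b)$ has the law of $m_r$.

**The case $r\ge n$.** Use the same prior with rank $n$. The matrix $(h,H)$ is now invertible, so $B(h,H)$ is conditionally a nondegenerate Gaussian matrix. The data divided by $M$ therefore converge in total variation to a law that does not depend on $\theta$. By the symmetry of $\theta$, the limiting Bayes risk is $1/2$. A constant classifier attains this value. ∎

### A.4. Proof of Proposition 3.1

Take $O=M^2\pi$, where $\pi$ is a projector of rank $r$. As $M\to\infty$, the vectors $X_i/M$ converge to i.i.d. standard Gaussian vectors $g_i$ in $\operatorname{range}\pi$, independent of $\theta$.

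The SVM direction is that of the point of $\operatorname{conv}\{X_i\}$ closest to zero. On the event $0\notin\operatorname{conv}\{g_i\}$, it converges to a direction determined by the $g_i$, whose error averaged over $\theta$ is $1/2$. By Wendel's theorem [21], this event has probability $2^{-(n-1)}\sum_{k<r}\binom{n-1}k$. ∎

## Appendix B: Proofs of the asymptotic results and applications

To prove uniformity, we take an arbitrary sequence of admissible parameters and pass to subsequences as needed.

### B.1. Proof of Theorem 4.2

Put $\nu=n-1$. Let $l_1\ge\dots\ge l_p$ and $u_1,\dots,u_p$ be the eigenvalues and orthonormal eigenvectors of $\hat\Sigma=ZZ^\top/\nu$. Define
$$\mu_n=\frac1\nu\sum_{j\le p}\delta_{\lambda_j},\qquad \mathsf N_n=\frac1\nu\sum_{i\le\nu}\delta_{l_i},\qquad \mathsf A_n=\frac1\nu\sum_{i\le p}(u_i^\top\Sigma u_i)\,\delta_{l_i}.\tag{4}$$
We may assume that $p/\nu\to\gamma\ge1$, that $r/\nu$ has a limit, which we rename $\rho$, and that $\mu_n\to\mu$ weakly on the compact interval $[1,\infty]$. Then $\mu(1,\infty]\le\rho<1$.

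Let $\mathsf N,\mathsf A$ be the limits given by Lemma 3. Approximate $\mu$ by finitely supported measures on $[1,\infty)$ with total mass greater than one and mass at most $\rho$ outside $\{1\}$. Lemma 4 and the continuity in Lemma 3 show that $\mathsf N$ has no atoms and that
$$\mathsf N[0,l]<1-\rho\quad\Longrightarrow\quad\mathsf A[0,l)\le\frac{\gamma-\rho}{1-\rho}.\tag{5}$$
Here we used upper semicontinuity on $[0,l]$ and lower semicontinuity on $[0,l)$.

By Lemma 3, $l_{r+1}\le C$ and $\|P_r\Sigma P_r\|\le C$ with probability tending to one. In particular, $\mathsf N[0,C]\ge1-\rho$. For small $\varepsilon>0$, choose $l$ with $\mathsf N[0,l]=1-\rho-\varepsilon$. Applying (5) slightly to the right of $l$ gives
$$\mathsf A_n[0,l]\le\frac{\gamma-\rho}{1-\rho}+o_P(1).$$
Only $(\varepsilon+o_P(1))\nu$ indices $i>r$ have $l_i>l$, and each satisfies $u_i^\top\Sigma u_i\le C$. Letting $\varepsilon\to0$, we obtain
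$$\frac1n\operatorname{Tr}(P_r\Sigma)\le\frac{p-r}{n-r}+o_P(1).$$
The first claim follows because $\operatorname{Tr}(P_r\Sigma)=p-r+\operatorname{Tr}(P_rO)$.

Given $Z$, the variable $\|P_r\xi\|^2$ has mean $\operatorname{Tr}(P_r\Sigma)/n$ and variance at most $2p\|P_r\Sigma P_r\|^2/n^2=o_P(1)$. This proves the second claim. ∎

### B.2. Proof of Theorem 4.1

Since $m_r/(n-r)\to1$ in probability, Theorem 3.1 and Lemma 2(b) give the lower bound on $\mathcal R_r^*$ and the formula for $\hat\eta_{\rm OLS}$. It remains to prove the margin bound, which implies the matching upper bound on the risk.

Put $D_j=\Delta\sqrt{1-j/p}$ and $\delta=C\Delta\sqrt{(\log n)/p}$. The vector $\theta$ is independent of $(Z,\xi)$. By concentration on the sphere and a union bound, with probability tending to one,
$$\big|\|P_j\theta\|-D_j\big|\le\delta,\qquad|\langle\theta,P_j\xi\rangle|\le\delta\|P_j\xi\|\qquad\text{for all }j<n.$$
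Every candidate $j$ has $p-j\ge\sqrt n$, so $\delta\le D_j/10$ for large $n$. The index $\hat\jmath$ maximizes $D_j^2/\|w_j\|$. Lemma 2(a) therefore gives
$$\operatorname{mar}(w_{\hat\jmath})\ge\max_j\frac{D_j^2}{\sqrt{D_j^2+\|P_j\xi\|^2}}-C\delta,\tag{6}$$
where the maximum is over the candidates.

We have $\delta=o(1+\mathsf S)$. Indeed, $\delta\to0$ if $\Delta^2\le p/n$, and otherwise $\mathsf S\ge c\Delta$.

If $p/n$ is bounded, take $j=r$ in (6) and use Theorem 4.2. If $p/n\to\infty$, take $j=n-1$. By Section A.3, $\|P_{n-1}\xi\|^2$ is stochastically at most $\chi^2_{p-n+1}/m_r=(1+o_P(1))p/(n-r)$. In both cases, the maximum in (6) is at least $(1-o_P(1))\sqrt{1-r/p}\,\mathsf S$. ∎

### B.3. Proof of Proposition 5.1

Let $\Pi$ project onto an $(n-r)$-dimensional subspace of $\ker L$, chosen as a function of $L$. Restrict the minimum defining $\sigma(E)$ to that subspace. By (2), conditionally on $(L,\eta)$, the variable $\sigma(E)^2$ is stochastically at most $\chi^2_{p-n+r+1}/\|\Pi\eta\|^2$.

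Given $L$, the denominator has mean $n-r$ and variance at most $2(n-r)$. Hence $\sigma(E)^2\le(1+o_P(1))p/(n-r)$. Apply Theorem 2.1, the monotonicity of $\Psi_d$ and Lemma 2(b). ∎

### B.4. Proof of Theorem 5.1

Let $\pi$ project onto $\operatorname{range}O$. Put $P=P_{n-1}$ and $D=\|P\theta\|$, and fix a small $\delta>0$. If $p\ge Cn$, then with probability at least $1-Ce^{-cn}$,
$$D\ge(1-\delta)\Delta,\qquad\|P\xi\|^2\le(1+\delta)\frac p{n-r},\qquad\|P\Sigma P\|\le C\frac pn.$$

The first bound holds because $D\ge\operatorname{dist}(\pi^\perp\theta,\operatorname{range}\pi^\perp Z)$, and this range is a uniformly random $(n-1)$-dimensional subspace of $\operatorname{range}\pi^\perp$. The second follows from Section A.3.

For the third, write $Z=\Sigma^{1/2}W$ with $W$ standard Gaussian. If $Z^\top v=0$, then
$$W^\top\pi\Sigma^{1/2}v=-W^\top\pi^\perp v.$$
We have $\|W\|\le C\sqrt p$, and $W^\top$ is bounded below by $c\sqrt n$ on $\operatorname{range}\pi$. Thus $\|\pi\Sigma^{1/2}v\|\le C\sqrt{p/n}\,\|v\|$, as required.

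On the first and third bounds, which depend only on $Z$, the variable $\langle P\theta,\xi\rangle$ is conditionally centered Gaussian with variance at most $CD^2p/n^2$. It exceeds $\delta D^2$ in absolute value with probability at most $2e^{-cn^2\Delta^2/p}$. Outside these exceptional events,
$$\operatorname{mar}(w_{n-1})\ge\frac{(1-\delta)D^2}{\sqrt{(1+2\delta)D^2+(1+\delta)p/(n-r)}}\ge(1-\varepsilon)\mathsf S$$
when $\delta$ is small enough.

For the lower bound, draw $\theta$ uniformly from the sphere of radius $(1+\delta)\Delta$. Since $r/p\to0$, we have $(\theta,O)\in\mathcal C$ with probability $1-o(1)$, uniformly in $O$. Apply Theorem 4.1 and let $\delta\to0$. ∎

## Appendix C: Auxiliary results (Probability)

**Lemma 2.** *(a) Suppose $|\|t\|-D|\le\delta$, $|\langle t,z\rangle|\le\delta\|z\|$ and $0<\delta\le D/10$. Then both $\langle t,t+z\rangle/\|t+z\|$ and $D^2/\|t+z\|$ equal*
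$$\frac{D^2}{\sqrt{D^2+\|z\|^2}}+O(\delta),$$
*with an absolute implied constant.*

*(b) If $n,d\to\infty$, $r\le\rho n$ with $\rho<1$ fixed, and $\sigma^2=(1+o_P(1))d/(n-r)$, then*
$$\mathbf E\Psi_d(\sigma)=\Phi^c\big(\sqrt{d/p}\;\mathsf S\big)+o(1).$$

*Proof.* Put $H^2=D^2+\|z\|^2$. Then
$$\big|\|t+z\|^2-H^2\big|\le3\delta H\le0.3H^2,\qquad|\langle t,t+z\rangle-D^2|\le3\delta H,$$
which gives (a).

For (b), apply (a) with $z=\sigma e_1$, $D=\Delta\sqrt{d/p}$ and $\delta=O_P(\Delta/\sqrt p)=o_P(D)$. The main term is $(1+o_P(1))\sqrt{d/p}\,\mathsf S$. The error is $o_P(1)$ if $\Delta^2\le p/n$, and $o_P(\sqrt{d/p}\,\mathsf S)$ otherwise. ∎

The next lemma is a version of the Marchenko–Pastur and Ledoit–Péché limits [8] that allows population eigenvalues to diverge.

**Lemma 3.** *In the notation (4), suppose $p/\nu\to\gamma\in[1,\infty)$, $r/\nu\to\rho<1$ and $\mu_n\to\mu$ on $[1,\infty]$. With probability tending to one, $l_{r+1}\le C$ and $\|P_r\Sigma P_r\|\le C$.*

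*The measures $\mathsf N_n,\mathsf A_n$ converge vaguely on $[0,\infty)$, in probability, to measures $\mathsf N,\mathsf A$ that depend continuously on $\mu$. If $\mu$ has bounded support, then for $s>0$,*
$$\int\frac{d\mathsf N(l)}{l+s}=\frac1{\kappa(s)},\qquad\int\frac{d\mathsf A(l)}{l+s}=\frac{\kappa(s)}s-1,\tag{7}$$
*where $\kappa(s)$ is the unique positive solution of*
$$\frac s\kappa+\int\frac t{t+\kappa}\,d\mu(t)=1.\tag{8}$$

*Proof.* Write $Z=\Sigma^{1/2}W$ with $W$ standard Gaussian, and let $\pi$ project onto $\operatorname{range}O$. Except with exponentially small probability, $\|W\|\le C\sqrt\nu$ and $\|W^\top\pi v\|\ge c\sqrt\nu\,\|\pi v\|$ for all $v$. Consequently
$$\|v\|\le C\big(\|W^\top v\|/\sqrt\nu+\|\pi^\perp v\|\big).$$
Fix $s>0$. Since $\Sigma^{-1}\succeq\pi^\perp$, the matrix
$$K=\Sigma^{1/2}(\hat\Sigma+s)^{-1}\Sigma^{1/2}=(WW^\top/\nu+s\Sigma^{-1})^{-1}$$
has bounded norm. Thus $\Sigma\preceq C(\hat\Sigma+s)$. Interlacing gives $l_{r+1}\le\|W\|^2/\nu$, and the first two assertions follow.

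Put $\tau=\operatorname{Tr}K/\nu=\int(l+s)^{-1}d\mathsf A_n$ and $\omega=\int(l+s)^{-1}d\mathsf N_n$. Let $K_i$ be $K$ with the column $W_i$ omitted. The same argument bounds all the $K_i$ simultaneously. Concentration of quadratic forms and $|\operatorname{Tr}K_i-\operatorname{Tr}K|\le\|K_i\|$ give
$$W_i^\top K_iW_i/\nu=\tau+o_P(1),$$
uniformly in $i$. The $i$th diagonal entry of $(Z^\top Z/\nu+s)^{-1}$ is $[s(1+W_i^\top K_iW_i/\nu)]^{-1}$. Hence
$$\omega=\frac1{s(1+\tau)}+o_P(1).\tag{9}$$
In particular, $\omega$ is bounded away from zero.

Next write $Z^\top Z=\sum_j\lambda_jz_jz_j^\top$, with $z_j$ i.i.d. $N(0,I_\nu)$, and put
$$\omega_j=\frac1\nu z_j^\top\Big(\frac1\nu\sum_{k\ne j}\lambda_kz_kz_k^\top+s\Big)^{-1}z_j.$$
These resolvents have norm at most $1/s$, so $\omega_j=\omega+o_P(1)$ uniformly in $j$. The Sherman–Morrison formula gives
$$1-s\omega=\frac1\nu\sum_j\frac{\lambda_j\omega_j}{1+\lambda_j\omega_j}=\int\frac{t\omega}{1+t\omega}\,d\mu(t)+o_P(1).$$
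The left side of (8) decreases strictly from $\infty$ to $\mu\{\infty\}<1$. Therefore $\omega\to1/\kappa(s)$ and, by (9), $\tau\to\kappa(s)/s-1$. The same monotonicity shows that $\kappa(s)$ is continuous in $\mu$.

The functions $(1+l)/(s+l)$, $s>0$, span a dense subspace of $C[0,\infty]$. Hence $(1+l)^{-1}\mathsf N_n$ and $(1+l)^{-1}\mathsf A_n$ converge weakly on $[0,\infty]$, to limits that are continuous in $\mu$. If $\mu$ has bounded support, both right sides of (7) vanish as $s\to\infty$. These limits then have no mass at infinity, and (7) follows. ∎

## Appendix D: Auxiliary results (Analysis)

**Lemma 4.** *Let $\mu$ be finitely supported on $[1,\infty)$, with total mass $\gamma>1$ and $\mu(1,\infty)\le\rho<1$. Let $\mathsf N,\mathsf A$ be defined by (7). Then $\mathsf N$ has a density bounded by $1/(\pi\sqrt l)$, and*
$$\mathsf N[0,l]<1-\rho\quad\Longrightarrow\quad\mathsf A[0,l]\le\frac{\gamma-\rho}{1-\rho}.$$

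*Proof.* We represent the two masses as the values of two harmonic functions at a common saddle point. We then follow a flow that increases one function and decreases the other.

**Step 1: the densities.** Put
$$h(\zeta)=1+\int\frac t{\zeta-t}\,d\mu(t),\qquad F(\zeta)=\zeta h(\zeta).$$
For $\zeta\in\mathbb H$, we have $\operatorname{Im}h(\zeta)<0$ and
$$\operatorname{Im}F(\zeta)=\operatorname{Im}\zeta\,\Big(1-\int\frac{t^2}{|\zeta-t|^2}\,d\mu\Big).\tag{10}$$
Let $\kappa_0>0$ solve $h(-\kappa_0)=0$. At least $\gamma-\rho$ of the mass of $\mu$ lies at $1$, so $1\le\rho+(\gamma-\rho)/(1+\kappa_0)$. Equivalently,
$$1+\kappa_0\le\frac{\gamma-\rho}{1-\rho}.\tag{11}$$

Define $\zeta(z)$ by $-1/\zeta(z)=\int(l-z)^{-1}d\mathsf N(l)$. It maps $\mathbb H$ into $\mathbb H$. By (7), (8) and analytic continuation, $F(\zeta(z))=z$, and $\mathsf A$ has Stieltjes transform $\zeta(z)/z-1$.

Being algebraic and locally bounded, $\zeta$ extends continuously and piecewise smoothly to the real line. It does not vanish on $(0,\infty)$. Near zero it is holomorphic and real on the real axis, because $\zeta(0)=-\kappa_0$ and $F'(-\kappa_0)>0$. Stieltjes inversion gives
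$$d\mathsf N=\frac1\pi\operatorname{Im}\frac{-1}{\zeta(l)}\,dl,\qquad d\mathsf A=\kappa_0\delta_0+\frac{\operatorname{Im}\zeta(l)}{\pi l}\,dl.\tag{12}$$

If $\zeta=\zeta(l)\in\mathbb H$, taking imaginary parts in $l/\zeta=h(\zeta)$ and using (10) yields
$$\frac l{|\zeta|^2}=\int\frac t{|\zeta-t|^2}\,d\mu\le\int\frac{t^2}{|\zeta-t|^2}\,d\mu=1.$$
This proves the density bound.

By (11) and (12), it remains to exclude the existence of $l_*>0$ such that
$$\zeta_*=\zeta(l_*)\in\mathbb H,\qquad\mathsf N[0,l_*]<1-\rho,\qquad\mathsf A(0,l_*]>1.\tag{13}$$
Suppose that such an $l_*$ exists.

The point $\zeta_*$ is the only zero of $F-l_*$ in $\mathbb H$, and it is simple. Otherwise, let $\zeta_1,\zeta_2$ be two zeros counted with multiplicity, and put $f_k(t)=t/(\zeta_k-t)$. The divided difference of $F$ vanishes, so $\int f_1f_2\,d\mu=1$. By (10), $\int|f_k|^2d\mu=1$. Equality in the Cauchy–Schwarz inequality forces $f_1=\bar f_2$. This is impossible, since both functions have negative imaginary part.

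**Step 2: two harmonic functions.** On $\mathbb H$, we have $\arg F=\arg\zeta+\arg h\in(-\pi,\pi)$. Using the principal logarithm, define
$$T(\zeta)=-\frac1\pi\int_{-\kappa_0}^\zeta\log\frac{F(u)}{l_*}\,du,\qquad U(\zeta)=-\frac1\pi\int_{-\kappa_0}^\zeta\frac{F(u)-l_*}{u^2}\,du.$$
Put $\alpha=\operatorname{Im}T$ and $\beta=\operatorname{Im}U$. Integrating by parts along $u=\zeta(l)$, $0\le l\le l_*$, and using (12), we find
$$\alpha_*:=\alpha(\zeta_*)=\mathsf A(0,l_*]>1,\qquad\beta_*:=\beta(\zeta_*)=\mathsf N[0,l_*]<1-\rho.$$

The singularities of $T'$ are logarithmic, so $\alpha$ is continuous up to the real line. There its derivative is $-\arg F/\pi$. The boundary value of $\arg F$ is $0$ on $(-\kappa_0,0)$ and $-\pi$ on $(0,1)$. Therefore
$$\alpha(x)=\max(x,0)\le1\qquad\text{for }-\kappa_0\le x\le1.\tag{14}$$
Partial fractions give
$$\beta(\zeta)=1+\frac{\gamma-1}\pi\arg\zeta-\frac1\pi\int\arg(\zeta-t)\,d\mu(t)+\frac{l_*\operatorname{Im}\zeta}{\pi|\zeta|^2}.$$
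Consequently
$$\liminf_{\zeta\to x}\beta(\zeta)\ge1-\rho\qquad\text{for every real }x>1.\tag{15}$$
Finally, as $|\zeta|\to\infty$,
$$\pi\alpha(\zeta)=-\operatorname{Im}\zeta\,\log|\zeta|+O(|\zeta|),\qquad\beta(\zeta)=1-\frac{\arg\zeta}\pi+o(1).\tag{16}$$

**Step 3: the flow.** Consider the holomorphic function
$$\Lambda(\zeta)=\frac{T'(\zeta)}{U'(\zeta)}=\zeta^2\int_0^1\frac{ds}{sF(\zeta)+(1-s)l_*}.$$
The integrand lies in the convex cone of arguments between $0$ and $-\arg F$, whose opening is less than $\pi$. Thus $\Lambda\ne0$, and it has an argument between $2\arg\zeta$ and $\arg\zeta-\arg h$. Both numbers lie in $(0,2\pi)$. Hence $\Lambda$ avoids $[0,\infty)$ and has a holomorphic square root with values in $\mathbb H$.

Along the flow $\dot\zeta=\overline{U'(\zeta)\sqrt{\Lambda(\zeta)}}$,
$$\dot\alpha=|U'|^2|\Lambda|\operatorname{Im}\sqrt\Lambda,\qquad\dot\beta=-|U'|^2\operatorname{Im}\sqrt\Lambda.$$
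So $\alpha$ strictly increases and $\beta$ strictly decreases, except at the unique rest point $\zeta_*$.

Since $U'$ has a simple zero there, $\zeta_*$ is a hyperbolic saddle. Two trajectories leave it in opposite directions. The same identities for the linearized flow show that they enter the two opposite sectors of $\{\alpha>\alpha_*\}$ at $\zeta_*$.

Neither trajectory stays in a compact subset of $\mathbb H$. If it did, its forward limit set would consist of rest points, whereas $\alpha$ has increased beyond $\alpha_*$. Each therefore has a limit point in $\mathbb R\cup\{\infty\}$.

By (14) and (15), a real limit point must be smaller than $-\kappa_0$. At infinity, (16) and $\alpha>1$ force $\sin\arg\zeta\to0$, while $\beta<\beta_*<1$ excludes $\arg\zeta\to0$. In either case, the trajectory enters the quadrant
$$\mathcal Q=\{\zeta\in\mathbb H:\operatorname{Re}\zeta<-\kappa_0\}.$$

**Step 4: the contradiction.** In $\mathcal Q$,
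$$\int\frac{t^2}{|\zeta-t|^2}\,d\mu<\int\frac t{t+\kappa_0}\,d\mu=1.$$
By (10), $\arg F>0$ there, so $\alpha$ increases as $\zeta$ moves horizontally to the left. Moreover, $\alpha\to\infty$ as $\operatorname{Re}\zeta\to-\infty$, uniformly for bounded imaginary part, because $\arg F\to\pi$. Any two points of $\mathcal Q\cap\{\alpha>\alpha_*\}$ can therefore be joined within this set, by two horizontal segments and a distant vertical one.

The two opposite sectors at $\zeta_*$ thus belong to the same component of $\{\alpha>\alpha_*\}$. Hence there is a Jordan curve in $\mathbb H$ that passes through $\zeta_*$ from one sector to the other and otherwise lies in $\{\alpha>\alpha_*\}$. Its interior contains one of the local sectors where $\alpha<\alpha_*$. This contradicts the minimum principle for the harmonic function $\alpha$, so (13) is impossible. ∎
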